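# Least favorable designs for local linear ridge regression estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Chu and Cheng (2001) gave a design-free upper bound for the conditional variance of the local linear ridge regression estimator (LLRRE). We determine how far such bounds can be improved. Let the kernel $K$ be symmetric and unimodal on $[-1,1]$, and let the ridge $\lambda_1$ act on the slope. For each value of $nh\lambda_1$, the supremum of the conditional variance over sample sizes and designs is found exactly. For every $n\ge2$, this variance is at most the error variance $\sigma^2$ for all designs if and only if $nh\lambda_1\ge\sup_z z(1-z)K(z)$. Suppose also that $K(z)\ge K(0)(1-|z|)$, as holds for the Epanechnikov kernel. Then every design on $[0,1]$ gives at most $2(1+1/h)$ degrees of freedom. If $nh\lambda_1\ge4K(0)$, every design distribution gives an expected integrated conditional variance of at most $2\sigma^2(1+1/h)/(n+1)$. The constant 2 is sharp in both bounds. For normal errors, regression functions with two bounded derivatives, $nh^3\to\infty$ and $nh^5\to0$, it is also the minimax constant among all estimators that use only the responses in the window, empty windows being disregarded. We find the exact asymptotic limit on the size of a ridge that attains it.

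*MSC:* 62G08; 62J07

*Keywords:* Degrees of freedom; Finite-sample variance; Least favorable design; Local linear estimator; Minimax lower bound; Ridge regression

## 1. Introduction

The Nadaraya–Watson estimator is an average of the responses, so its conditional variance never exceeds the error variance $\sigma^2$. The local linear estimator (LLE) has a better bias (Fan, 1993), but loses this guarantee. Seifert and Gasser (1996) showed that its conditional variance is unbounded, and introduced the local linear ridge regression estimator (LLRRE) as a remedy.

Deng, Chu and Cheng (2001), hereafter DCC, proved that the remedy works for every design. With bandwidth $h$ and slope ridge $\lambda_1$, their Theorem 3.1 bounds the conditional variance by
$$\sigma^2(1+2\lambda_1^{-1}h^{-1}\max K)^2. \tag{1}$$
Their condition for retaining the asymptotic performance of the LLE is $\lambda_1=o(h)$, and under it (1) diverges. This leaves open whether so small a ridge can restore the Nadaraya–Watson guarantee. DCC also remark that errors averaged over the design points conceal the erratic behavior of the LLE, whereas integrated errors reveal it. One may ask how large each of these can be.

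Related work does not appear to settle these questions. Hall and Marron (1997) and Cheng et al. (1997) study shrinkage asymptotically, and Seifert and Gasser (2000) give practical rules for the ridge. Hall et al. (1997) treat design densities that tend to zero. Zhang (2003) gives asymptotic and empirical formulas for the degrees of freedom. For arbitrary designs, Kohler (2002) proves consistency of a modified local polynomial estimator, and the covering arguments in Györfi et al. (2002, Chapter 5) give the order of the Nadaraya–Watson risk without sharp constants. Closest in method are the distribution-free bounds for global linear prediction of Forster and Warmuth (2002) and Mourtada and Rosasco (2022), from which we borrow a leave-one-out exchangeability argument.

Here (1) is replaced by an exact formula. For the Epanechnikov kernel, the Nadaraya–Watson guarantee holds precisely when $nh\lambda_1\ge0.1512\ldots$, a ridge worth about one fifth of an observation. We then obtain the sharp worst-case constant for the averaged and integrated variances, for kernels lying above the triangle $K(0)(1-|z|)$. The proof combines convexity with the representation of the triangular kernel as an average of shifted bins, familiar from Scott (1985). Finally, for normal errors and a range of undersmoothing bandwidths, we show that no estimator based on the same windows has a smaller worst-case constant.

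Section 2 fixes the notation, and Section 3 states the results. Section 4 gives some numerical values. All proofs are in the appendix.

## 2. Regression settings and estimators

We observe $Y_j=m(X_j)+\varepsilon_j$ for $j=1,\dots,n$. The errors are independent and identically distributed with mean 0 and variance $\sigma^2\in(0,\infty)$, and are independent of the design $X^*=(X_1,\dots,X_n)\in[0,1]^n$. In statements about a design distribution $\mu$, the $X_j$ and a further point $X$ are drawn independently from $\mu$.

For $x\in[0,1]$, put $Z_j=(x-X_j)/h$. The *window* at $x$ is the interval $(x-h,x+h)$. It is *empty* if it contains no design point. We measure the ridge parameters $\lambda_0,\lambda_1$ of DCC in units of one observation at the center of the window:
$$k(z)=\frac{K(z)}{K(0)},\qquad k_j=k(Z_j),\qquad a_0=\frac{nh\lambda_0}{K(0)},\qquad a=\frac{nh\lambda_1}{K(0)}.$$
The LLRRE $\hat m(x)$ is the value of $\beta_0$ at the minimum of
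$$\sum_j k_j(Y_j-\beta_0-\beta_1Z_j)^2+a_0\beta_0^2+a\beta_1^2 .$$
It is set to 0 if the normal equations are singular. The case $a_0=a=0$ is the LLE. Writing $\hat m(x)=\sum_jw_j(x)Y_j$, we have
$$\operatorname{Var}\{\hat m(x)\mid X^*\}=\sigma^2V(x),\qquad V(x)=\sum_jw_j(x)^2 .$$

Three aggregates of the variance will be considered.

- The smoother matrix $H=(w_j(X_i))_{i,j}$ has degrees of freedom $\operatorname{tr}H$. The total variance at the design points is $\sigma^2\operatorname{tr}(HH^T)$.
- Let $V_{(i)}$ be the value of $V(X_i)$ when observation $i$ is omitted and $a$ is unchanged. Then $\sigma^2\sum_iV_{(i)}$ is the contribution of the estimator's variance to the expected cross-validation score.
- The expected integrated conditional variance is $\mathrm{IV}(\mu)=\sigma^2E\,V(X)$.

An estimator $\check m$ is called *local* if $\check m(x)$ depends only on $x$, on $X^*$, and on the responses whose design points lie in the window at $x$. It need not be linear. Since an empty window gives it no information about $m(x)$, we use the risk
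$$R(\check m;\mu,m)=E\big[\{\check m(X)-m(X)\}^2\,1\{\text{the window at }X\text{ is not empty}\}\big].$$
Fix $L_1>0$ and $L_2\ge0$. Let $\mathcal M$ be the class of twice continuously differentiable functions on $[0,1]$ with $|m'|\le L_1$ and $|m''|\le L_2$. Let $R^*(\check m)$ be the supremum of $R$ over $m\in\mathcal M$ and all distributions $\mu$ on $[0,1]$.

## 3. Results

The following assumptions will be used.

(A1) The kernel $K$ is a symmetric probability density which is continuous, positive and nonincreasing on $[0,1)$, and zero on $[1,\infty)$. The bandwidth satisfies $0<h\le1/2$.

(A2) $k(z)\ge1-|z|$ for all $z$.

Assumption (A2) holds whenever $K$ is concave on $(-1,1)$, and so covers the uniform, triangular and Epanechnikov kernels. Define
$$W=\sup_{0\le z<y<1}\frac{y(y-z)k(z)}{(y-z)^2k(z)+a+a_0y^2},\qquad a^*=\sup_{0\le z<1}z(1-z)k(z).$$

Theorem 3.1 treats the variance at a point, and Theorems 3.2 and 3.3 treat its aggregates. Theorem 3.4 compares the LLRRE with all local estimators.

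**Theorem 3.1.** *Assume* (A1), $a>0$ *and* $a_0\ge0$. *For every $n$, every design and every $x$,*
$$V(x)\le\max(1,W^2). \tag{2}$$
*For given $x$, $h$, $a$ and $a_0$, the supremum of $V(x)$ over sample sizes and designs is at least $W^2$. If $a_0=0$, it equals $\max(1,W^2)$. Moreover, if $a_0=0$, then for each $n\ge2$,*
$$\operatorname{Var}\{\hat m(x)\mid X^*\}\le\sigma^2\ \text{ for all designs}\quad\Longleftrightarrow\quad a\ge a^* . \tag{3}$$

**Theorem 3.2.** *Assume* (A1), (A2) *and $a,a_0\ge0$. For every design,*
$$\operatorname{tr}(HH^T)\le\operatorname{tr}H\le2(1+1/h). \tag{4}$$
*For each $n\ge2\lceil1/h\rceil$, there is a design on which both traces equal $2\lceil1/h\rceil$ for the LLE.*

**Theorem 3.3.** *Assume* (A1), (A2), $a_0=0$ *and $a>0$.*

(i) *If $a\ge4$, then for every design and every $\mu$, respectively,*
$$\sum_iV_{(i)}\le2(1+1/h),\qquad \mathrm{IV}(\mu)\le\frac{2\sigma^2(1+1/h)}{n+1}. \tag{5}$$
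*If $a<4$, both bounds hold after multiplication by $1+\max(1,W^2)$.*

(ii) *For $n=2\lceil1/h\rceil$, some design has $\sum_iV_{(i)}=2\lceil1/h\rceil$.*

(iii) *If $h\to0$, $nh\to\infty$ and $\lambda_1\to0$, then*
$$\liminf\ nh\,\sigma^{-2}\sup_\mu\mathrm{IV}(\mu)\ge2 .$$
*If $a$ is held fixed, this lower limit is also at least $k(1/2)/(32\,\mathrm e\,a)$.*

**Theorem 3.4.** *Assume* (A1), (A2) *and $a_0=0$. Put $\gamma=h^2L_1^2/\sigma^2$.*

(i) *If $\gamma a^2+8\le2a$, then*
$$R^*(\hat m)^{1/2}\le\Big\{\frac{2\sigma^2(1+2\gamma)(1+1/h)}{n+1}\Big\}^{1/2}+\frac{h^2L_2}{2}. \tag{6}$$

(ii) *Let the errors be normal, $nh^3\to\infty$ and $nh^5\to0$. Then*
$$\inf_{\check m\ \mathrm{local}}R^*(\check m)=\{2+o(1)\}\frac{\sigma^2}{nh}. \tag{7}$$

(iii) *Under the conditions of* (ii), *an LLRRE with $a\ge5$ attains* (7) *if and only if $\limsup\gamma a\le2$, that is,*
$$\limsup\ nh^3\lambda_1\le2\sigma^2K(0)/L_1^2 . \tag{8}$$
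*If $\gamma a\to t\in(2,\infty]$, then*
$$\liminf\ nh\,\sigma^{-2}R^*(\hat m)\ge1+\frac{t^2}{4(t-1)},$$
*where the right side is read as $\infty$ for $t=\infty$.*

Some remarks explain the scope of these results.

**Remark 3.1** (*Comparison with the earlier variance bound*). In the present notation, (1) is $\sigma^2(1+2n/a)^2$. The arithmetic–geometric mean inequality gives $W^2\le1/(4a)$. Hence the dependence on $n$ disappears, and the dependence on $1/a$ is at most linear. When $nh^2\to\infty$, the condition $a\ge a^*$ is compatible with DCC's condition $\lambda_1=o(h)$.

**Remark 3.2** (*Negative weights*). The equivalence (3) does not arise because the LLRRE becomes an average. For $a_0=0$, a weight $w_j$ in the window has the sign of
$$a+\sum_{l\ne j}k_lZ_l(Z_l-Z_j).$$
The infimum of the sum over designs is $-(n-1)a^*$. Nonnegativity for all designs therefore requires $a\ge(n-1)a^*$, a ridge $n-1$ times as large as that in (3).

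**Remark 3.3** (*The conditional bias*). DCC's bias bound contains a term proportional to $\lambda_1^{-1}$. This term can be deleted. If $a_0=0$ and the window is not empty, identity (A.4) below shows that the conditional bias is at most $\max(hL_1,h^2L_2/2)$ in absolute value, for every $a>0$ and $m\in\mathcal M$.

**Remark 3.4** (*Averaged and integrated errors*). As $1/h$ decreases to an integer, $2\lceil1/h\rceil$ and $2(1+1/h)$ have the same limit. Thus even the additive constant in (4), and in the first bound of (5), is sharp. A ridge worth four observations gives the variance at omitted points the same bound as that at the design points. By Theorem 3.3(iii), this fails for sufficiently small $a$. We do not claim that 4 is the smallest sufficient value.

**Remark 3.5** (*The Seifert–Gasser ridge*). As DCC note, the constant ridge of Seifert and Gasser (1996) has the form $\lambda_1=\alpha n^{-1}h^{-3}$. In the setting of Theorem 3.4(ii), it is asymptotically minimax exactly when $0<\alpha\le2\sigma^2K(0)/L_1^2$. This is a local counterpart of Theobald's (1974) condition for ridge regression to improve on least squares. For $h$ of order $n^{-1/5}$, (6) gives the rate $n^{-4/5}$ uniformly over designs, but we do not determine the exact constant there.

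**Remark 3.6** (*Kernels with unbounded support*). If $k$ is symmetric, and positive and nonincreasing on $[0,\infty)$, the proof of Theorem 3.1 applies with the restriction $y<1$ removed. For $a_0=0$, maximizing over $y$ gives the exact supremum
$$\tfrac14\Big[1+\{1+a^{-1}\sup_z z^2k(z)\}^{1/2}\Big]^2 . \tag{9}$$
This exceeds 1. With the Gaussian kernel, therefore, no finite slope ridge restores the Nadaraya–Watson guarantee.

**Remark 3.7** (*Several covariates*). Theorem 3.1 holds unchanged in $\mathbb R^d$ for the weights $k(\|Z_j\|)$ and the penalty $a\|\beta_1\|^2$. In its proof, replace $y-z$ by $y-v^Tz$ for a unit vector $v$, and use $\|Z_1\|\ge v^TZ_1$. In particular, the critical value $a^*$ does not depend on the dimension.

## 4. Numerical illustrations

The values in this section are evaluations of the formulas above. Table 1 lists the critical ridge in (3).

**Table 1.** Critical ridge values.

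| Kernel | $a^*$ | Critical value of $nh\lambda_1$ |
|---|---|---|
| Uniform | $1/4$ | 0.1250 |
| Triangular | $4/27$ | 0.1481 |
| Epanechnikov | $(51\sqrt{17}-107)/512$ | 0.1513 |
| Biweight | $128/729$ | 0.1646 |

Table 2 uses the Epanechnikov kernel with $n=100$, $h=0.2$ and $\lambda_0=0$. These values, and the three ridges, lie in the ranges used in DCC's simulations. In the first row, $W^2$ equals (9), because the unrestricted maximizer has $y\approx0.79<1$.

**Table 2.** Design-free bounds for the conditional variance, divided by $\sigma^2$.

| $\lambda_1$ | Bound (1) | Bound (2) |
|---|---|---|
| $10^{-4}$ | $5.6\times10^9$ | 28.8 |
| $10^{-2}$ | $5.6\times10^5$ | 1 |
| $1$ | 72.25 | 1 |

For this kernel and a smooth positive design density, the classical integrated variance is $0.6\,\sigma^2/(nh)$. By Theorem 3.3, when $a\ge4$ and $\lambda_1\to0$, the least favorable designs inflate it asymptotically by exactly the factor $10/3$.

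## Appendix: Proofs

We first collect some identities and one lemma. Put $e_1=(1,0)^T$ and
$$G=\sum_jk_j(1,Z_j)^T(1,Z_j)+\operatorname{diag}(a_0,a).$$
If $G$ is invertible, define the linear function $P(z)=(1,z)G^{-1}e_1$. Then $w_j=k_jP(Z_j)$ and $P(0)>0$. Evaluating $e_1^TGG^{-1}e_1$ and $e_1^TG^{-1}GG^{-1}e_1$ gives
$$\sum_jw_j=1-a_0P(0),\qquad P(0)=\sum_jk_jP(Z_j)^2+a_0P(0)^2+a(P')^2 . \tag{A.1}$$

For nonnegative weights $v=(v_j)$ and $c\ge0$, let
$$\rho_c(v)=\inf_\beta\Big\{\sum_jv_j(1-\beta Z_j)^2+c\beta^2\Big\}.$$
As an infimum of nondecreasing affine functions, $\rho_c$ is concave and nondecreasing in $v$. We omit the argument when $v=(k_j)$. Since $k_j\le1$ and $1/(e_1^TG^{-1}e_1)=\min\{\theta^TG\theta:e_1^T\theta=1\}$,
$$V\le P(0)=1/(a_0+\rho_a). \tag{A.2}$$

Now let $a_0=0$ and $a>0$, and suppose the window is not empty. Set
$$N=\sum_jk_j,\quad \bar Z=N^{-1}\sum_jk_jZ_j,\quad Q=\sum_jk_j(Z_j-\bar Z)^2,\quad b=\sum_jw_jZ_j .$$
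Solving the normal equations gives
$$w_j=k_j\Big\{\frac1N-\frac{\bar Z(Z_j-\bar Z)}{Q+a}\Big\}.$$
For $c>0$, we also have
$$\sum_{k_j>0}\frac{w_j^2}{k_j}=\frac1N+\frac{\bar Z^2Q}{(Q+a)^2},\qquad b=\frac{a\bar Z}{Q+a},\qquad \frac1{\rho_c}=\frac1N+\frac{\bar Z^2}{Q+c}. \tag{A.3}$$
On an empty window, $N=V=b=0$.

For $X_i\ne X_j$, let $I_{ij}$ be the value at $x$ of the line through $(X_i,Y_i)$ and $(X_j,Y_j)$. Symmetrizing the double sums in Cramer's rule gives
$$\hat m(x)=\frac{\sum_{i<j}k_ik_j(Z_i-Z_j)^2I_{ij}+a\sum_jk_jY_j}{\sum_{i<j}k_ik_j(Z_i-Z_j)^2+a\sum_jk_j}, \tag{A.4}$$
where tied pairs are omitted. This is a ridge version of Jacobi's representation of least squares (see Wu, 1986). For noiseless data from $m\in\mathcal M$ and points in the window, the interpolation remainder gives $|I_{ij}-m(x)|\le h^2L_2/2$, while $|m(X_j)-m(x)|\le hL_1$. This proves Remark 3.3.

For a set $C$ of indices, $1_C$ denotes its indicator vector.

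**Lemma A.1.** *Assume* (A1) *and* (A2), *and put $k_{ij}=k\{(X_i-X_j)/h\}$. For each $i$, let $F_i\ge0$ be a convex, coordinatewise nonincreasing function of $(v_j)_{j\ne i}$. Suppose that*
$$\sum_{i\in C}F_i(1_C)\le2$$
*whenever the points indexed by $C$ lie in an interval of length $h$. Then*
$$\sum_iF_i\{(k_{ij})_{j\ne i}\}\le2(1+1/h).$$

**Proof.** Let $C_t=\{j:t\le X_j<t+h\}$. If $t$ is uniform on $(X_i-h,X_i]$, then $j\in C_t$ with probability $(1-|X_i-X_j|/h)_+$, which is at most $k_{ij}$. Monotonicity and Jensen's inequality give
$$F_i\{(k_{ij})_{j\ne i}\}\le h^{-1}\int1\{i\in C_t\}F_i(1_{C_t})\,dt .$$
Sum over $i$. The resulting integrand is at most 2, and vanishes outside $(-h,1]$. □

**Proof of Theorem 3.1.** If all weights are nonnegative, their sum is at most 1 by (A.1), so $V\le1$. Otherwise $P$ changes sign in $(-1,1)$. By symmetry we may write $P(z)=\tau(y-z)$, with $\tau>0$ and $0<y<1$. Put
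$$s=\sum_jk_j(y-Z_j)^2>0,\qquad c=a+a_0y^2.$$
The second identity in (A.1) reads $\tau y=\tau^2(s+c)$. Number the points so that $k_1$ is the largest $k_j$. Then
$$V=\frac{y^2\sum_jk_j^2(y-Z_j)^2}{(s+c)^2}\le\frac{y^2k_1s}{(s+c)^2}.$$
With $u=(s/k_1)^{1/2}$, this becomes
$$V^{1/2}\le\frac{yuk_1}{u^2k_1+c}.$$

If $u\ge y$, the right side is at most 1. If $u<y$, put $z=y-u\in(0,y)$. Since $s\ge k_1(y-Z_1)^2$, we have $Z_1\ge z$, and hence $k_1\le k(z)$. For fixed $u$ the right side increases with $k_1$, so it is at most $W$. This proves (2).

For the lower bound, fix $0\le z<y<1$, and take $Z_1=z$ and $Z_2=\dots=Z_n=y$. Since $h\le1/2$, this design or its reflection about $x$ lies in $[0,1]$. With $M=(n-1)k(y)$, Cramer's rule gives
$$w_1=\frac{k(z)\{My(y-z)+a\}}{Mk(z)(y-z)^2+a\{M+k(z)\}+a_0\{My^2+k(z)z^2+a\}} .$$
As $n\to\infty$, this tends to the ratio in the definition of $W$. Since $V\ge w_1^2$, the supremum is at least $W^2$. If $a_0=0$, a window containing a single point gives $V=1$.

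Finally, let $a_0=0$. Then $W\le1$ if and only if $z(y-z)k(z)\le a$ for all $0\le z<y<1$, which means $a\ge a^*$. For every $n\ge2$, the displayed formula shows that $w_1-1$ has the sign of $z(y-z)k(z)-a$. If $a<a^*$, this is positive for suitable $z$ and $y$. Thus (3) holds. □

**Proof of Theorem 3.2.** Let $\rho_{c,i}$ denote $\rho_c$ formed at $x=X_i$ from the points $j\ne i$. Put
$$F_i(v)=\frac1{1+\rho_{0,i}(v)}.$$
This function is convex and nonincreasing. For $i\in C$,
$$F_i(1_C)=\sup\Big\{\frac{p(X_i)^2}{\sum_{j\in C}p(X_j)^2}:\ p\text{ linear},\ p(X_i)\ne0\Big\}.$$
This is the $i$th diagonal entry of the orthogonal projection of $\mathbb R^C$ onto the restrictions of linear functions. That projection has trace at most 2. Lemma A.1 therefore gives
$$\sum_i\frac1{1+\rho_{0,i}}\le2(1+1/h). \tag{A.5}$$

If $G$ is singular at $X_i$, the $i$th row of $H$ is zero. Otherwise, (A.2) gives
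$$V(X_i)\le P(0)=H_{ii}=\frac1{1+a_0+\rho_{a,i}}\le\frac1{1+\rho_{0,i}} .$$
Together with (A.5), this proves (4).

Let $J=\lceil1/h\rceil$. Since $(J-1)h<1$, we can place $J$ pairs of distinct sites in $[0,1]$, with distances less than $h$ within pairs and at least $h$ between pairs. Distribute the $n$ design points among these sites, leaving none unoccupied. At each site, the LLE is the mean of the responses at that site. Thus $H$ is an orthogonal projection of rank $2J$. □

The next two lemmas supply the upper and lower bounds for the remaining theorems. Let $b_{(i)}$ be the value of $b$ at $X_i$ when observation $i$ is omitted.

**Lemma A.2.** *Assume* (A1), (A2) *and $a_0=0$. If $g\ge0$ and $ga^2+8\le2a$, then every design satisfies*
$$\sum_i\{V_{(i)}+gb_{(i)}^2\}\le2(1+2g)(1+1/h).$$
*Consequently, for every $\mu$,*
$$E\{V(X)+gb(X)^2\}\le\frac{2(1+2g)(1+1/h)}{n+1}.$$

**Proof.** The second assertion follows by applying the first to the $n+1$ exchangeable points $X_1,\dots,X_n,X$, with the same $a$.

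For the first, note that the hypothesis forces $a\ge4$. Define
$$\varphi(\rho)=\begin{cases}3/2-9\rho/16,&0\le\rho\le4/3,\\ 1/\rho,&\rho\ge4/3.\end{cases}$$
The first piece is the tangent to $1/\rho$ at $4/3$. So $\varphi$ is convex and decreasing, and $\varphi(\rho)\le1/\rho$. With $N(v)=\sum_jv_j$, put
$$F(v)=\max\Big[\,2-N(v),\ \frac{3-N(v)}2,\ \varphi\{\rho_8(v)\}\Big].$$
This function is convex and nonincreasing. In view of Lemma A.1, two steps complete the proof.

*Step 1: $V+gb^2\le(1+2g)F$ at the kernel weights.* We may assume that the window is not empty. The arithmetic–geometric mean inequality gives $(Q+ga^2)(Q+8)\le(Q+a)^2$. Hence, by (A.3),
$$V+gb^2\le\frac1N+\frac{\bar Z^2(Q+ga^2)}{(Q+a)^2}\le\frac1{\rho_8}.$$
This settles the case $\rho_8\ge4/3$.

If $\rho_8<4/3$, then $1/N+1/8>3/4$, so $N<8/5$. Thus $F\ge1/2$ and $gb^2\le g\le2gF$. It remains to show that $V\le F$.

Each weight in the window has the sign of
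$$a+\sum_lk_lZ_l(Z_l-Z_j)\ge a-N/4>0.$$
The weights therefore form a probability vector. If $N\le1$, then $V\le1\le2-N$.

If $1<N<8/5$, use $|Z_j-\bar Z|\le2(N-k_j)/N$ and $a\ge4$ to obtain
$$w_j\le\frac{k_j}N\Big(1+\frac{N-k_j}2\Big)\le\frac{N+1}{2N}.$$
The last step holds because the middle expression increases in $k_j\in[0,1]$. A probability vector with entries at most $\omega\in[1/2,1]$ has sum of squares at most $\omega^2+(1-\omega)^2$. Hence
$$V\le\frac12+\frac1{2N^2}\le\frac{3-N}2 .$$
The final inequality is equivalent to $(N-1)(N^2-N-1)\le0$, which holds on $[1,8/5]$.

*Step 2: the hypothesis of Lemma A.1.* Let $F_i$ be $F$ formed at $X_i$ from the other points. Let $C$ index $r$ points in an interval of length $h$.

If $r=1$, then $F_i(1_C)=2$. If $r=2$, then $N=1$ and $\rho_8\ge8/9$. Since $\varphi(8/9)=1$, both terms equal 1.

Let $r\ge3$. Now $N=r-1$ is an integer of at least 2, so the first two entries in the maximum are at most $1/N$. By (A.3),
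$$F_i(1_C)\le\frac1{r-1}+\frac{d_i^2}{Q_i+8}.$$
Here, with $\xi_j=X_j/h$, the number $d_i$ is the difference between $\xi_i$ and the mean of the other $\xi_j$ in $C$, and $Q_i$ is their centered sum of squares. Let $T=\sum_{j\in C}(\xi_j-\bar\xi)^2$. Then
$$T\le\frac r4,\qquad \sum_{i\in C}d_i^2=\frac{r^2T}{(r-1)^2},\qquad Q_i=T-\frac{r-1}rd_i^2\ge T-1 .$$
It follows that
$$\sum_{i\in C}F_i(1_C)\le\frac r{r-1}+\frac{r^2}{(r-1)^2}\frac T{T+7}\le\frac r{r-1}+\frac{r^3}{(r-1)^2(r+28)}\le2 .$$
The last inequality holds because
$$(r-1)(r-2)(r+28)-r^3=25r^2-82r+56>0\qquad(r\ge3).\qquad\square$$

For $0<\delta<1$, define the *comb design* as follows. Place $J=\lfloor\{(1+\delta)h\}^{-1}\rfloor$ intervals of length $\delta h$ in $[0,1]$, separated by gaps of length $h$. Call these intervals teeth, and let $\mu$ be uniform on their union. The window at a point of a tooth contains that tooth and meets no other. Put
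$$\nu=n/J,\qquad q=\nu\delta^2/12 .$$

**Lemma A.3.** *Assume* (A1) *and $a_0=0$, and let $h\to0$, $nh\to\infty$ and $\delta\to0$. Then $\nu\sim nh$. For any sequences $a>0$ and $g\ge0$, the comb design satisfies*
$$\nu E\{V(X)+gb(X)^2\}\ge\{1+o(1)\}\Big\{1+\frac{q(q+ga^2)}{(q+a)^2}\Big\}.$$

**Proof.** Write $X$ as the center of its tooth plus $\delta hU$, where $U$ is uniform on $[-1/2,1/2]$. The number of design points in that tooth is binomial with mean $\nu\to\infty$. Their kernel weights lie between $k(\delta)$ and 1, and $k(\delta)\to1$. By the law of large numbers, in probability,
$$N/\nu\to1,\qquad Q/q\to1,\qquad \bar Z/\delta-U\to0 .$$
On a nonempty window, (A.3) gives
$$\nu(V+gb^2)\ge k(\delta)\Big\{\frac\nu N+12\Big(\frac{\bar Z}\delta\Big)^2\frac{q(Q+ga^2)}{(Q+a)^2}\Big\}.$$
The ratios $(Q+ga^2)/(q+ga^2)$ and $(Q+a)/(q+a)$ tend to 1 in probability. Apply Fatou's lemma to each term after removing its deterministic factor, and use $E(12U^2)=1$. □

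**Proof of Theorem 3.3.** For $a\ge4$, part (i) is Lemma A.2 with $g=0$. For any $a>0$, (2) and (A.2) give
$$V_{(i)}(1+\rho_{0,i})\le\max(1,W^2)+1.$$
The remaining assertion of (i) follows from (A.5) and exchangeability.

For (ii), use the paired sites in the proof of Theorem 3.2, with one observation at each. Every leave-one-out estimate equals the response at the partner site, so $V_{(i)}=1$.

For (iii), $\lambda_1\to0$ means $a=o(nh)$. Choose $\delta\to0$ so slowly that $q/a\to\infty$. Lemma A.3 with $g=0$ gives the lower limit 2.

Now hold $a$ fixed, and take $J=\lfloor1/(2h)\rfloor$ consecutive blocks of length $2h$. In each block, place two intervals of length $\delta h$, one starting at its left end and the other starting $h/2$ further on. Give each second interval probability $1/n$, and share the remaining probability equally among the first intervals. Within each interval the distribution is uniform. Put $\nu=(n-J)/J\to\infty$, and choose $\delta^2=12a/\{k(1/2)\nu\}$.

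The point $X$ falls in a second interval with probability $J/n$. Given this, that interval contains no design point with probability tending to $\mathrm e^{-1}$. Conditionally on both events, the window contains only the points of the neighboring first interval. Their kernel weights tend uniformly to $k(1/2)$, and
$$N\to\infty,\qquad Q\to a,\qquad \bar Z^2\to1/4$$
in probability. By (A.3), $V\to k(1/2)/(16a)$. Fatou's lemma and $Jh\to1/2$ complete the proof. □

**Proof of Theorem 3.4.** *Upper bounds.* Fix $x$, and let
$$r(u)=m(u)-m(x)-m'(x)(u-x).$$
On a nonempty window,
$$\hat m(x)-m(x)=\Big\{\sum_jw_j\varepsilon_j-hm'(x)b\Big\}+\sum_jw_jr(X_j).$$
The term in braces has conditional second moment at most $\sigma^2(V+\gamma b^2)$. Apply (A.4) to the data $r(X_j)$. Each $r(X_j)$ in the window, and each corresponding $I_{ij}$, is at most $h^2L_2/2$ in absolute value. Hence so is the last sum. Minkowski's inequality gives
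$$R(\hat m;\mu,m)^{1/2}\le\sigma\big[E\{V(X)+\gamma b(X)^2\}\big]^{1/2}+h^2L_2/2 . \tag{A.6}$$
Lemma A.2 with $g=\gamma$ now proves (6).

Under the conditions of (ii), $\gamma\to0$ and $h^4=o\{(nh)^{-1}\}$. Suppose that $a\ge5$ and $\limsup\gamma a\le2$. Put
$$g=\min\{\gamma,(2a-8)/a^2\}.$$
Lemma A.2 applies to this $g$, and
$$1\le\frac\gamma g=\max\Big\{1,\frac{\gamma a^2}{2a-8}\Big\}\le\max\Big\{1,\frac{\gamma a}2+10\gamma\Big\}\to1 .$$
Since $V+\gamma b^2\le(\gamma/g)(V+gb^2)$, (A.6) gives $R^*(\hat m)\le\{2+o(1)\}\sigma^2/(nh)$. The LLRRE is local, so this proves the upper bound in (7) and the sufficiency of (8).

*The lower bound for local estimators.* We use the matrix van Trees inequality (Van Trees, 1968; see also Gill and Levit, 1995). Consider a normal linear model with information matrix $\mathcal I$. Suppose the prior density on a rectangle is smooth, vanishes on the boundary, and has finite information matrix $\mathcal J$. Then every estimator satisfies
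$$E(\hat\theta-\theta)(\hat\theta-\theta)^T\succeq(\mathcal I+\mathcal J)^{-1},$$
where the expectation includes the prior.

Take the comb design with $\delta\to0$ and $nh^3\delta^2\to\infty$. Let $m(x)=\theta_0+\theta_1x$, with a fixed prior of the above kind on $[-1,1]\times[-L_1,L_1]$. Given a local estimator $\check m$, redefine it as 0 on empty windows. This leaves $R$ unchanged. The full mean integrated square error then exceeds $R$ by at most $(1+L_1)^2\mathrm e^{-\nu}=o(1/\nu)$.

Fix a tooth, and let $A$ be the second moment matrix of $(1,X)^T$ for $X$ uniform on it. We may assume that $\check m$ has finite risk. Project $\check m$ onto the linear functions in $L^2$ of the tooth, and call the coefficients $\hat\theta$. The average squared error on the tooth is at least $(\hat\theta-\theta)^TA(\hat\theta-\theta)$.

By locality, $\hat\theta$ depends only on $X^*$ and the responses in that tooth. These data have information matrix $\nu A/\sigma^2$. The Bayes risk on the tooth is therefore at least
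$$\operatorname{tr}\{A(\nu A/\sigma^2+\mathcal J)^{-1}\}.$$
Since $\det A=\delta^2h^2/12$ and $\operatorname{tr}A\le2$, the least eigenvalue of $\nu A$ is at least $\nu\delta^2h^2/24$, which tends to infinity. The trace is thus $\{2+o(1)\}\sigma^2/\nu$, uniformly over the teeth. Averaging over the teeth proves (7).

*Necessity of* (8). Suppose that $\gamma a\to t\in(2,\infty]$, and take $m(x)=L_1x$. Then
$$R(\hat m;\mu,m)=\sigma^2E\{V(X)+\gamma b(X)^2\}.$$
Fix $s>0$, and choose the comb design with $q=s/\gamma$. This is possible with $\delta\to0$, up to a factor $1+o(1)$ in $q$ from the rounding of $J$, because $\gamma nh\to\infty$. Lemma A.3 with $g=\gamma$ yields
$$nh\,\sigma^{-2}R^*(\hat m)\ge\{1+o(1)\}\Big[1+\frac{s\{s+(\gamma a)^2\}}{(s+\gamma a)^2}\Big].$$
For finite $t$, the choice $s=t^2/(t-2)$ gives the limit $1+t^2/\{4(t-1)\}$, which exceeds 2. For $t=\infty$, the limit is $1+s$, and $s$ is arbitrary. If (8) fails, this argument applies along a subsequence. □
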